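\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\hd}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eH}{\varepsilon_{\mathcal H}}
\newcommand{\dH}{\delta_{\mathcal H}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Invisible Worst Cases in Differentially Private Hyper-parameter Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Privacy audits of hyper-parameter tuning report much less leakage than the known upper bounds allow, and in natural settings no more than the budget of one training run. Xiang et al.\ (NDSS 2026) observed this gap and asked how to close it. We determine how much of it can be real leakage that the audit is unable to see.

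Their upper bound is a sum of two terms, $\eps_1+\eps_2$. For full-batch DP-SGD, we construct a score function whose true privacy parameter is asymptotically $\eps_1+\eps_2$, while no distinguishing test on the canary statistic certifies asymptotically more than $\max(\eps_1-\eps_2,0)$, however many trials it uses. No score hides more. For a geometric number of runs with mean about $m$ and $\delta=m^{-c}$, $0<c<3$, the audit tends to zero on an instance that attains the upper bound.

We then show that hidden leakage leaves a trace in the same statistic. Its tails determine the true privacy within a factor of three for geometric stopping, up to an explicit change of $\delta$. If it is distributed as in a single run, then tuning costs exactly nothing, provided that three or more runs are possible. This fails for two runs.
\end{abstract}

\section{Introduction}
Training a model with differential privacy (DP) \cite{dmns} rarely takes one run. A private base algorithm, usually DP-SGD \cite{abadi}, is run under many hyper-parameter settings, and the run with the best validation score is kept. The choice of this winner depends on the data and has a privacy cost of its own.

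The cost has been approached from two sides. From above, it is controlled by making the number of runs random \cite{lt,ps}, and the sharpest published analyses use the whole privacy curve of the base algorithm \cite{xiang,krw}. From below, Xiang et al.\ \cite{xiang} audit the procedure. They insert a canary record and try to detect it from the correlation of its gradient with the winner's updates. We call this correlation the \emph{canary statistic}.

\hd{Motivations.}
The two sides do not meet. With a base budget of $1$ and a thousand expected runs, the idealized full-batch audit of \cite[Table IV]{xiang} gives $1.27$, against an upper bound of $2.54$. With ordinary validation losses, their audits stay below the budget of a single run, and adding the score to the attack does not help. Their explanation is that the winner's canary statistic already contains whatever the score has done.

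If that explanation held in general, their bound could be much improved for any tuning procedure that audits well. So we ask: when the audit sees little, how large can the true leakage be?

\hd{This work.}
It can be as large as the upper bound. We make three contributions.

\hd{1) Simple instances that defeat the audit (Section~\ref{sec:first}).}
In a four-level example the audit cannot exceed $0.71$, the true parameter is at least $4.04$, and the generic bound is $4.16$. For DP-SGD, even a linear score can look like a single run to the audit while the winner's score reveals membership with probability tending to one.

\hd{2) A matching lower bound that the audit cannot see (Section~\ref{sec:main}).}
Our main result is one score function that asymptotically attains the bound of \cite{xiang} and also hides as much as any score can. Hence the bound cannot be improved by a constant factor, even among instances whose audit tends to zero. We also obtain the worst-case error of the audit, with its leading constant.

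\hd{3) Recovering the hidden leakage (Section~\ref{sec:recover}).}
The audit compares the canary statistic between two datasets. We show that comparing it with its behavior in a single run gives information about the true privacy from both sides, without access to the score.

\section{Background}
\subsection{Differential Privacy (DP)}
We fix adjacent datasets $X,X'$. A prime always refers to $X'$, and a dot denotes a derivative. Logarithms are natural, $z_+=\max(z,0)$, and $\psi(z)=(1-e^{-z})_+$.

\begin{definition}[Privacy profile]
Let $R,R'$ be mutually absolutely continuous laws with privacy loss $L=\log(dR/dR')$. Their profile is
\begin{equation}\label{eq:profile}
\delta(\eps)=\max\{\E_R\,\psi(L-\eps),\ \E_{R'}\psi(-L-\eps)\}.
\end{equation}
This is the least $\delta$ such that $R(S)\le e^\eps R'(S)+\delta$ and $R'(S)\le e^\eps R(S)+\delta$ for all events $S$. We write $\eps(\delta)$ for the least $\eps\ge0$ with $\delta(\eps)\le\delta$.
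\end{definition}

An algorithm is $(\eps,\delta)$-DP if these inequalities hold for its output laws on every adjacent pair. It is $\mu$-GDP \cite{drs} if every such profile is at most that of $\mathcal N(0,1),\mathcal N(\mu,1)$. The trade-off function of this pair is $G_\mu(a)=\Phi(\Phi^{-1}(1-a)-\mu)$.

\subsection{Private Hyper-parameter Tuning}
\hd{Problem formulation.}
One run, including its random hyper-parameters, has law $P$ on $X$ and $P'$ on $X'$. Its privacy loss is $\ell=\log(dP/dP')$, assumed finite, and its privacy parameter is $\eps_B(\delta)$. The protocol $\mathcal H$ of \cite{lt,ps} draws a positive integer $K\sim\xi$, makes $K$ independent runs, and releases the one with the largest score $g$. The function $g$ has no access to the dataset. As in \cite{xiang}, its distribution functions $F,F'$ under $P,P'$ are assumed continuous, so there are no ties.

Let $\phi(y)=\E y^K$ and $\omega=\dot\phi$. The winner has laws
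\begin{equation}\label{eq:winner}
dQ=\omega(F(g))\,dP,\qquad dQ'=\omega(F'(g))\,dP',
\end{equation}
so its privacy loss is
\begin{equation}\label{eq:loss}
L=\ell+\log\frac{\omega(F(g))}{\omega(F'(g))}.
\end{equation}
The \emph{true} parameters $\eH(\delta)$ and $\dH(\eps)$ are those of $Q,Q'$.

Unless stated otherwise, $\xi$ is the truncated negative binomial (TNB) law of \cite{ps} with $\eta\ge0$ and $\nu\in(0,1)$. It is logarithmic for $\eta=0$ and geometric for $\eta=1$. Put $m=(1-\nu)/\nu$ and $\kappa=1+\eta$. Then
\begin{equation}\label{eq:tnb}
\omega(1-a)=\omega(1)(1+ma)^{-\kappa},
\end{equation}
where $\omega(1)=\E K$ equals $m\eta/(1-\nu^\eta)$ for $\eta>0$ and $m/\log(1/\nu)$ for $\eta=0$. For $\eta>0$,
\begin{equation}\label{eq:pgf}
\phi(1-a)=\frac{(1+ma)^{-\eta}-\nu^\eta}{1-\nu^\eta}.
\end{equation}

\hd{Related work on private tuning.}
For an $(\eps,0)$-DP base algorithm, $\mathcal H$ is $((2+\eta)\eps,0)$-DP \cite{lt,ps}; see also \cite{clnss}. Xiang et al.\ \cite{xiang} and Koskela et al.\ \cite{krw} give bounds in terms of trade-off functions and profiles, respectively. The tightness results in \cite{lt,ps,xiang} use specially built base algorithms or hold up to constant factors. They do not address what an audit would see on the hard instance.

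\subsection{Privacy Audit}
\hd{The Gaussian setting.}
We use the strongest audit setting of \cite{xiang}. Here $X=\emptyset$, and $X'$ holds one canary whose gradient is always $Ce_1$, where $C$ is the clipping threshold. Full-batch DP-SGD releases $N$ noisy gradients with noise multiplier $\sigma$, and every candidate has the same $\mu=\sqrt N/\sigma$. The canary statistic $\lambda_a$ is the mean first coordinate of these gradients, divided by $C$. Then $\ell=\mu^2(\frac12-\lambda_a)$, and
\[
\ell\sim\mathcal N(\pm\mu^2/2,\ \mu^2)\quad\text{under }P\text{ and }P'.
\]
We identify the canary statistic with $\ell$.

The other gradient coordinates are pure noise. From them a deterministic score can read uniform random variables that are independent of $\ell$ and of the dataset. We call these \emph{labels}.

\begin{definition}[Audit ceiling]
Let $\widetilde Q,\widetilde Q'$ be the laws of the winner's $\ell$, with privacy loss $\widetilde L$. The \emph{audit ceiling} $\eps_A(\delta)$ is the privacy parameter of this pair.
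\end{definition}

A distinguishing audit turns the error rates of a test into the lower bound $\log((1-\delta-\mathrm{FN})/\mathrm{FP})$, or its mirror image \cite{kov}. If the test is any function of the canary statistic, this value is at most $\eps_A(\delta)$, even when the error rates are known exactly.

\hd{Related work on privacy audit.}
Canary audits were developed in \cite{juo,nasr21,nasr23}. In the setting above they are tight for one run, because $\ell$ is sufficient. Recent work examines the bias from choosing a test on the audit samples \cite{dorseuil} and the pitfalls of extrapolating a Gaussian curve \cite{modi}. The obstruction we study persists with unlimited samples and no extrapolation. Hiding information in a choice among honest samples is an established idea in steganography and algorithm substitution \cite{hlv,bpr}. Our choice rule is more constrained, since it must maximize one fixed score.

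\hd{Focus of this paper.}
We study how far apart $\eps_A$ and $\eH$ can be. All quantities refer to the audited pair. A lower bound on $\eH$ is therefore a lower bound on every valid DP guarantee for $\mathcal H$.

\section{Current Bound and First Examples}\label{sec:first}
\subsection{Current Bound}
\begin{theorem}[{Xiang et al.\ \cite[Corollary 3]{xiang}}]\label{thm:source}
If the base algorithm is $\mu$-GDP, then $\eH(\delta)\le\eps_1(\delta)+\eps_2$, where
\[
\eps_1(\delta)=\eps_B\Big(\frac{\delta}{\omega(1)}\Big),\qquad
\eps_2=\max_{a\in[0,1]}\log\frac{\omega(1-a)}{\omega(G_\mu(a))},
\]
and $\eps_B$ is computed for the Gaussian pair.
\end{theorem}

The term $\eps_2$ pays for the second summand of \eqref{eq:loss}. For a given score, that summand is at most
\[
r=\sup_t\Big|\log\frac{\omega(F(t))}{\omega(F'(t))}\Big|
\]
in absolute value. The same quantity limits the error of the audit.

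\begin{proposition}[Proof in Appendix~\ref{app:prop}]\label{prop:gap}
For every base pair and every score,
\[
\eps_A(\delta)\le\eH(\delta)\le\min\{\eps_1(\delta)+r,\ \eps_A(\delta)+2r\}.
\]
In the Gaussian setting, $r\le\eps_2$.
\end{proposition}

\subsection{Two Instances That Defeat the Audit}
A \emph{level score} uses one label to put each run on one of the levels $0,1,2,\dots$, with probabilities that depend only on $\ell$. It then sets $g=\zeta-\text{level}$, where $\zeta\in(0,1)$ is a second label. Thus level $0$ is best. Let $\pi_t$ be the probability of level $t$ under $P$, and let $a_t=\sum_{k<t}\pi_k$. By \eqref{eq:winner}, every event $S=\{\text{level}=t,\ \ell\in J\}$ satisfies
\begin{equation}\label{eq:level}
Q(S)=W_tP(S),\qquad W_t=\int_0^1\!\omega(1-a_t-y\pi_t)\,dy.
\end{equation}
The same holds with primes. Both $W_t$ and $W'_t$ are nonincreasing in $t$.

\begin{example}[Pure DP]\label{ex:rr}
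Let a run consist of labels and a bit, which is $1$ with probability $4/5$ on $X$ and $1/5$ on $X'$. So $\eps_B(0)=\log4\approx1.39$. Let $\xi$ be geometric with $m=1000$, for which $\phi(1-a)=(1-a)/(1+ma)$. A run with bit $0$ goes to level $1$. A run with bit $1$ goes to level $0$ with probability $1/400$, to level $2$ with probability $1/100$, and otherwise to level $3$. The winner's level has the following laws.
\begin{center}\small
\begin{tabular}{cccc}
\toprule
Level & Bit & $Q$ & $Q'$\\
\midrule
0 & 1 & $0.6673$ & $0.3337$\\
1 & 0 & $0.3287$ & $0.6661$\\
2 & 1 & $1.870\times10^{-4}$ & $3.109\times10^{-6}$\\
3 & 1 & $3.744\times10^{-3}$ & $2.458\times10^{-4}$\\
\bottomrule
\end{tabular}
\end{center}
Each value of the winner's bit has likelihood ratio within a factor $2.03$ of one. So $\eps_A(\delta)\le0.71$ for all $\delta$, about half the budget of one run. Level $2$ gives $\eH(10^{-5})\ge\log56.9>4.04$, close to the generic bound $3\log4\approx4.16$. The audit misses level $2$ because level $0$ carries the same bit and is far more likely.
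\end{example}

The effect also occurs without an adversarial design.

\begin{example}[Linear score; proof in Appendix~\ref{app:linear}]\label{ex:linear}
In the Gaussian setting, let $z$ be a standardized noise coordinate untouched by the canary, let $0<\rho<1$, and let
\[
g=\rho\,\ell/\mu+\sqrt{1-\rho^2}\,z.
\]
For every $\xi$, the winner's canary statistic is $(\mu/\sqrt{1-\rho^2})$-GDP. Now fix $\eta>0$, take $\rho=(\log m)^{-1/4}$, and let $m\to\infty$. Then $\eps_A(\delta)\le\eps_B(\delta)+o(1)$ for each fixed $\delta$. Yet a threshold on the winner's score identifies the dataset with error tending to zero.
\end{example}

\section{An Invisible Worst Case}\label{sec:main}
\subsection{Our Contribution: A Matching Lower Bound}
One score attains the upper bound of Proposition~\ref{prop:gap} for all small $\delta$ at once.

\begin{theorem}[Main result, proof in Appendix~\ref{app:main}]\label{thm:main}
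Consider the Gaussian setting with fixed $\mu>0$ and $\eta\ge0$, and let $m\to\infty$. There is a level score, not depending on $\delta$, such that
\begin{align}
\eH(\delta)&\ge\eps_1(\delta)+(1-o(1))\,\eps_2,\label{eq:true}\\
\eps_A(\delta)&\le\big(\eps_1(\delta)-(1-o(1))\,\eps_2\big)_++o(1),\label{eq:seen}
\end{align}
uniformly over $0<\delta\le\exp(-(\log m)^{9/10})$. Moreover, $\eps_2\sim(1+\eta)\mu\sqrt{2\log m}$.
\end{theorem}

Subtracting \eqref{eq:seen} from \eqref{eq:true} and comparing with Proposition~\ref{prop:gap} answers our question.

\begin{corollary}[Worst-case error of the audit]\label{cor:gap}
In the same regime,
\[
\sup_g\,(\eH-\eps_A)=(1-o(1))\min\{\eps_1+\eps_2,\ 2\eps_2\}.
\]
\end{corollary}

For $\delta=m^{-c}$, the Gaussian tail gives $\eps_B\sim\mu\sqrt{2c\log m}$ and $\eps_1\sim\mu\sqrt{2(1+c)\log m}$. Since $\sqrt{1+c}-1<\sqrt c$, we obtain the following.

\begin{corollary}[A vanishing audit]\label{cor:zero}
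Fix $c>0$ and let $\delta=m^{-c}$. The score of Theorem~\ref{thm:main} has
\[
\eH\sim\eps_1+\eps_2\sim(\sqrt{1+c}+1+\eta)\,\mu\sqrt{2\log m},
\]
while $\eps_A<\eps_B$ for all large $m$. If $c<\eta(\eta+2)$, then $\eps_A\to0$.
\end{corollary}

\subsection{The Construction}\label{sec:construction}
\hd{Intuitive explanation.}
By \eqref{eq:level}, a winner on level $t$ has loss $\ell+\log(W_t/W_t')$ once its position within the level is ignored. Call the second term the \emph{offset} of the level. It is set by the runs placed on or above that level. If these have canary statistic near $y$, then \eqref{eq:tnb} makes the offset about $-\kappa y$.

We give runs three roles. \emph{Carriers} steer the offset through its whole range, roughly $[-\eps_2,\eps_2]$. \emph{Payloads} have large $\ell$ and sit where the offset is largest, which produces the leak. \emph{Decoys} with statistic $\ell$ sit where the offset is closest to $-\ell$, so that their loss cancels as far as possible. The audit sees only this cancelled loss if, for each value of $\ell$, the decoys outweigh everything else.

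The difficulty is that the carriers must be hidden too, and hiding them needs an offset that only carriers can create. We resolve this by moving in small steps. A carrier with statistic $y$ needs a decoy at offset $-y$. That offset was already created, on a better level, by the carriers with statistic $y/\kappa$. So each step is covered by an earlier one, starting from $y=0$.

\hd{Definition of the score.}
Put
\[
\Lambda=\log m,\quad h=\Lambda^{-1/4},\quad
n=\Big\lfloor\frac{\mu}{h}\sqrt{2(\Lambda-\Lambda^{4/5})}\Big\rfloor,
\]
and $A=nh$. For $i\in\mathbb Z$, \emph{slab} $i$ is the event $(i-\frac12)h\le\ell<(i+\frac12)h$. Its probabilities under $P,P'$ are $p_i,p'_i$, and $\bar p_i=\max(p_i,p'_i)$. The carriers follow the path
\[
s(t)=\begin{cases}t,&0\le t\le n,\\ 2n-t,&n\le t\le3n,\\ t-4n,&3n\le t\le4n.\end{cases}
\]
Let $j_i=\min(n,\lfloor|i|/\kappa\rfloor)$. The decoy level of slab $i$ is $t_i=j_i$ for $i\ge0$ and $t_i=2n+j_i$ for $i<0$, so that $s(t_i)=\sgn(i)j_i$.

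A run in slab $i$ receives exactly one of the following roles.
\begin{itemize}
\item \emph{Carrier} on level $t$, for each $t$ with $s(t)=i$, with probability
\[
c_t=\frac{e^t}{m\sqrt{p_ip'_i}}.
\]
\item \emph{Decoy} on level $t_i$, with probability
\[
d_i=h\min\Big\{1,\ \frac{e^{t_i-j_ih/2}}{(1+i^2)\,m\bar p_i}\Big\}.
\]
\item If $i\ge n$, \emph{payload} on level $3n$, with probability $hd_i$.
\item Otherwise, \emph{filler} on level $4n+1$ if $i=0$, and \emph{remainder} on level $4n+2$ if $i\ne0$.
\end{itemize}
The proof shows that the loss visible to the audit is a soft threshold of the single-run loss:
\begin{equation}\label{eq:soft}
\widetilde L=\sgn(\ell)\,(|\ell|-\kappa A)_++O(\sqrt h),
\end{equation}
uniformly in $\ell\in\mathbb R$, where $\kappa A\sim\eps_2$.

\subsection{Significance Statement}
\hd{Consequences for the upper bound.}
In the stated regime, no valid accountant for full-batch DP-SGD with arbitrary scores can lower Theorem~\ref{thm:source} by a constant fraction of $\eps_2$. This covers \cite{krw} and any later analysis. In the range $c<\eta(\eta+2)$ of Corollary~\ref{cor:zero}, it remains true under the promise that the audit tends to zero.

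\hd{The second proxy does not help.}
Xiang et al.\ also use the proxy $\lambda_b=\lambda_a\pm g$. Replace our score by $\gamma g$ with $\gamma>0$, which does not change the winner. The winner's pair $(\lambda_a,g)$ has a density, and translation is continuous in $L^1$. So the law of $\lambda_a\pm\gamma g$ tends to that of $\lambda_a$ in total variation as $\gamma\to0$. For given $m,\delta$ and small enough $\gamma$, the ceiling for $\lambda_b$ at $2\delta$ is therefore at most $\eps_A(\delta)$. An auditor who knows $g$, $F$ and $F'$ should use \eqref{eq:loss}, which is the exact log-likelihood ratio.

\hd{Publishing a noisy score is not free.}
Suppose that the labels are private coins of the evaluator instead of coordinates of the run. Given $\ell$, the winning trajectory then has the same law on both datasets. So the entire trajectory has privacy parameter $\eps_A$, which can tend to zero. Publishing its score as well raises the parameter to $(1-o(1))(\eps_1+\eps_2)$. For a single run, the same publication would be harmless post-processing.

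\section{Recovering the Hidden Leakage}\label{sec:recover}
Theorem~\ref{thm:main} limits tests that distinguish $\widetilde Q$ from $\widetilde Q'$. An auditor also knows the protocol, and can ask how the winner came to have these laws. This section holds for every base pair and every score.

\subsection{A Two-sided Estimate}
Insert the winner's \emph{single-run} loss into \eqref{eq:profile}:
\[
\widehat\delta(\eps)=\max\{\E_Q\,\psi(\ell-\eps),\ \E_{Q'}\psi(-\ell-\eps)\}.
\]
This depends only on $\widetilde Q$ and $\widetilde Q'$.

\begin{theorem}[Proof in Appendix~\ref{app:sandwich}]\label{thm:sandwich}
For TNB $\xi$ and every $\eps\ge0$,
\[
\dH\big((2+\eta)\eps\big)\le\big(1+e^{(2+\eta)\eps}\big)\,\widehat\delta(\eps).
\]
Conversely, if $\eta>0$, $\delta>0$ and $\dH(\eps)\le\delta$, then
\[
\widehat\delta\big((2+\tfrac1\eta)\eps\big)\le\delta+(1+\tfrac1\eta)\,\delta\log(1+\tfrac1\delta).
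\]
\end{theorem}

Neither inequality involves the expected number of runs. For geometric stopping, both factors on $\eps$ equal three. In contrast, Corollary~\ref{cor:zero} shows that $\eH/\eps_A$ is unbounded.

\subsection{Certifying That an Audit Is Complete}
Two moments of the canary statistic can certify that nothing is hidden. Define
\[
\Delta=\E_Q\,e^{-\ell}+\E_{Q'}e^{\ell}-2.
\]
For a single run, $\Delta=0$.

\begin{theorem}[Proof in Appendix~\ref{app:rigid}]\label{thm:rigid}
Let $\xi$ be any law on the positive integers with finite second moment. Then $\Delta\ge0$, and the following hold.
\begin{enumerate}
\item Suppose $\Pr[K\ge3]>0$. Then $\Delta=0$ if and only if $F=F'$, and in that case $\eH=\eps_A$. In particular, if the winner's $\ell$ has its single-run law on both datasets, then $\eH=\eps_B$ at every $\delta$.
\item If $\xi$ is logarithmic, then $r\le(3\Delta\log(1/\nu))^{1/3}$.
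\end{enumerate}
\end{theorem}

The training experiments of \cite{xiang} use the logarithmic law. There, part 2 and Proposition~\ref{prop:gap} bound the error of the audit in terms of the statistic it already collects. For $K=3$, the proof gives $\Delta=3\int(F-F')^2dF'$. This is the Cram\'er--von Mises functional behind Lehmann's two-sample test \cite{lehmann}, and our identity extends that classical one.

The hypothesis in part 1 cannot be dropped. The next example uses a symmetry like the one that makes two-candidate tournament watermarks distortion-free \cite{synthid}.

\begin{example}[Perfect hiding with two runs]
Let $K=2$, and let $g_0$ be any score, rescaled monotonically into $(0,1)$. Put $g=\beta(1-g_0)$, where $\beta=\pm1$ is a fresh fair label. Flipping both signs reverses the order of the two runs. So, given everything except the signs, each run wins with probability $1/2$, and the winner's $\ell$ has exactly its single-run law.

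However, the winner has $\beta=-1$ precisely when both runs do. This has probability $1/4$, and the selection then follows $g_0$. Hence $\dH(\eps)$ under $g$ is at least a quarter of its value under $g_0$, for every $\eps$. Take the bit of Example~\ref{ex:rr}, with $g_0$ preferring $1$. Under $g_0$ the winner's bit is $0$ with probability $1/25$ or $16/25$. So $g$ has $\eH(0)\ge2\eps_B(0)$.
\end{example}

\subsection{Lessons Learned and Open Problems}
Our results do not contradict the measurements of \cite{xiang}, and we do not claim that their networks hide leakage. They show that such measurements cannot by themselves establish that tuning is free. Theorems~\ref{thm:sandwich} and~\ref{thm:rigid} say what else to measure. They concern population quantities for the audited pair, so their use requires confidence intervals and gives no guarantee for other pairs.

Theorem~\ref{thm:main} is asymptotic, and its error terms decay slowly. We leave three questions open: 1) How much can be hidden at practical values of $m$? 2) What is the analogue of Corollary~\ref{cor:gap} for fixed $\delta$? 3) What is the best approximation factor achievable from $\widetilde Q,\widetilde Q'$ alone?

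\section{Conclusion}
The upper bound of Xiang et al.\ is asymptotically attained by full-batch DP-SGD, on an instance where a distinguishing audit of the canary statistic can report almost nothing. The worst-case error of that audit is, to leading order, the smaller of the whole bound and twice its selection term. The same statistic still constrains the true leakage once it is compared with a single run.

\section{Ethics Considerations}
This work is mathematical and uses no personal data or deployed system. The constructions respect the formal guarantees of \cite{ps,xiang,krw}. They affect only the practice of substituting an audit for such a guarantee.

\appendix

\subsection{Proof of Proposition~\ref{prop:gap}}\label{app:prop}
The inequality $\eps_A\le\eH$ is post-processing. By \eqref{eq:loss}, $|L-\ell|\le r$. Since $Q\le\omega(1)P$,
\[
\E_Q\,\psi(L-\eps_1-r)\le\omega(1)\,\E_P\,\psi(\ell-\eps_1)\le\delta.
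\]
This is the argument of \cite{xiang}.

The conditional law of a run given $\ell$ is the same under $P$ and $P'$. So \eqref{eq:winner} gives
\[
\widetilde L-\ell=\log\frac{\E[\omega(F(g))\mid\ell]}{\E[\omega(F'(g))\mid\ell]}\in[-r,r].
\]
Thus $|L-\widetilde L|\le2r$, and
\[
\E_Q\,\psi(L-\eps_A-2r)\le\E_Q\,\psi(\widetilde L-\eps_A)\le\delta.
\]
Both bounds also hold with the datasets exchanged.

Finally, $\mu$-GDP gives $F'(t)\ge G_\mu(1-F(t))$ and $F(t)\ge G_\mu(1-F'(t))$. As $\omega$ is increasing, $r\le\eps_2$. \qed

\subsection{Proof for Example~\ref{ex:linear}}\label{app:linear}
Write $\ell/\mu=\theta+x$, where $\theta=\pm\mu/2$ and $x$ is standard normal. The variables $V=\rho x+\sqrt{1-\rho^2}z$ and $V^\perp=\sqrt{1-\rho^2}x-\rho z$ are independent standard normals, and the winner maximizes $V$. Hence the winner has
\[
\ell/\mu=\theta+\sqrt{1-\rho^2}\,V^\perp+\rho\max_{k\le K}V_k,
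\]
where its $V^\perp$ is standard normal and independent of the last term. The law of the last term does not depend on $\theta$. The GDP claim follows by post-processing.

Choose $t$ with $P(g>t)P'(g>t)=m^{-2}$, so that $t\sim\sqrt{2\log m}$. Put $R=mP(g>t)$. The likelihood ratio of $g$ in one run is $e^{\rho\mu g}$, so
\[
R^2=\frac{P(g>t)}{P'(g>t)}\ge e^{\rho\mu t}\to\infty.
\]
By \eqref{eq:pgf}, $Q(g\le t)\le(1+R)^{-\eta}\to0$. Also $Q'(g>t)\le\omega(1)/(mR)\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
We use the score of Section~\ref{sec:construction}. Throughout, $m$ is large and implied constants depend only on $\mu$ and $\eta$. Note that $n=\Theta(\Lambda^{3/4})$, $A\sim\mu\sqrt{2\Lambda}$, and $m/\log(1+m)\le\omega(1)=O(m)$.

\hd{Step 1: The two terms of the upper bound.}
Let $E(\gamma)=\mu^2/2+\mu\sqrt{2\log(1/\gamma)}$. The Gaussian tail bound gives $P(\ell>E(\gamma))\le\gamma$, so $\eps_B(\gamma)\le E(\gamma)$. Hence
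\begin{equation}\label{eq:e1}
\eps_1(\delta)\le\mu\sqrt{2\log(m/\delta)}+O(1).
\end{equation}
Take $E=E(1/m)$ and $b=1-G_\mu(a)$. Then $b\le e^Ea+1/m$, so $1+mb\le e^E(1+ma)$ once $e^E\ge2$. By \eqref{eq:tnb},
\begin{equation}\label{eq:e2}
\eps_2\le\kappa E=(1+o(1))\,\kappa A.
\end{equation}

\hd{Step 2: The score is well defined.}
The Gaussian density shows that, uniformly in $i$, both $p_i$ and $p'_i$ have the form
\[
h\exp\Big(-\frac{(ih)^2}{2\mu^2}+O(1+|i|h)\Big).
\]
Also $A^2/(2\mu^2)=\Lambda-\Lambda^{4/5}+O(\Lambda^{1/4})$. Therefore
\begin{align}
m\min(p_i,p'_i)&\ge e^{5n}&&(|i|\le n),\label{eq:s1}\\
\bar p_i\,e^{\kappa|i|h}&=O(h)&&(i\in\mathbb Z),\label{eq:s2}\\
(1+i^2)\,m\bar p_i&\le e^{O(\Lambda^{4/5})}&&(|i|\ge n).\label{eq:s3}
\end{align}
For \eqref{eq:s1} we used $n=o(\Lambda^{4/5})$. For \eqref{eq:s3}, write $y=|i|h$ and use $1+i^2\le h^{-2}e^{O(1+y)}$. For any constant $C$, the function $Cy-y^2/(2\mu^2)$ decreases on $y\ge A$ when $m$ is large.

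By \eqref{eq:s1}, $c_t\le e^{-n}$. A slab has at most three carrier levels, so its carrier, decoy and payload probabilities sum to at most $3e^{-n}+2h=o(1)$. The score is thus well defined.

For $|i|\le n$, \eqref{eq:s1} shows that the minimum defining $d_i$ is its second argument. Since $t_i\ge j_ih/2$, \eqref{eq:s3} gives
\begin{equation}\label{eq:dlarge}
d_i\ge e^{-O(\Lambda^{4/5})}\qquad(|i|\ge n).
\end{equation}

\hd{Step 3: Level probabilities.}
For $0\le t\le4n$, let $u_t=e^{t+s(t)h/2}$ and $u'_t=e^{t-s(t)h/2}$. Since $p_i/p'_i=e^{ih+O(h)}$, the carriers contribute $u_te^{O(h)}$ to $m\pi_t$ and $u'_te^{O(h)}$ to $m\pi'_t$.

A decoy on level $t$ has $j_i=|s(t)|$. So, on either dataset, the decoys contribute at most
\[
\sum_{i\in\mathbb Z}\frac{h}{1+i^2}\,e^{t-|s(t)|h/2}\le4h\min(u_t,u'_t).
\]
The payloads come from slabs with $t_i\le n$. They contribute at most $4h^2e^n\le4h\min(u_{3n},u'_{3n})$ to level $3n$. Hence
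\begin{equation}\label{eq:mass}
m\pi_t=u_te^{O(h)},\qquad m\pi'_t=u'_te^{O(h)}.
\end{equation}

\hd{Step 4: Level weights.}
For $t\le4n$ and $y\in[0,1]$, put $Z_t(y)=1+\sum_{k<t}e^k+ye^t$. Then $e^{t-1}\le Z_t(y)\le2e^t$. Since $s(0)=0$ and $|s(k)-s(t)|\le t-k$,
\begin{multline*}
\Big|e^{-s(t)h/2}\Big(1+\sum_{k<t}u_k+yu_t\Big)-Z_t(y)\Big|\\
\le2e^t\sum_{k\ge0}e^{-k}(e^{kh/2}-1)=O(h)\,e^t.
\end{multline*}
With \eqref{eq:mass}, and the same computation on $X'$, this gives
\begin{equation}\label{eq:cum}
\begin{aligned}
1+m(a_t+y\pi_t)&=Z_t(y)\,e^{s(t)h/2+O(h)},\\
1+m(a'_t+y\pi'_t)&=Z_t(y)\,e^{-s(t)h/2+O(h)}.
\end{aligned}
\end{equation}
Let $z_t=\int_0^1Z_t(y)^{-\kappa}dy=\Theta(e^{-\kappa t})$. By \eqref{eq:tnb} and \eqref{eq:level},
\begin{equation}\label{eq:W}
\begin{aligned}
W_t&=\omega(1)\,z_t\,e^{-\kappa s(t)h/2+O(h)},\\
W'_t&=\omega(1)\,z_t\,e^{\kappa s(t)h/2+O(h)}.
\end{aligned}
\end{equation}
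So level $t$ has offset $-\kappa s(t)h+O(h)$, and both of its weights are at least $\omega(1)e^{-O(n)}$.

For the filler level, $p_0=p'_0$ gives $\pi_{4n+1}=\pi'_{4n+1}=\Theta(h)$. By \eqref{eq:cum} at $t=4n$ and $y=1$, the numbers $1+ma_{4n+1}$ and $1+ma'_{4n+1}$ agree up to a factor $e^{O(h)}$. So this level has offset $O(h)$.

For the remainder level, $a:=a_{4n+2}=O(e^{4n}/m)+\Theta(h)=\Theta(h)$, and $\pi_{4n+2}=1-a\ge1/2$. Thus
\begin{equation}\label{eq:last}
\begin{aligned}
W_{4n+2}&\le2\omega(1)\int_a^1(my)^{-\kappa}dy\\
&=O\big(\omega(1)\,m^{-\kappa}h^{-\eta}\log(1/h)\big).
\end{aligned}
\end{equation}
The same bound holds for $W'_{4n+2}$.

\hd{Step 5: What the audit sees.}
By \eqref{eq:level}, on slab $i$ we have $\widetilde L=\ell+\log(w_i/w'_i)$. Here $w_i$ is the sum, over the roles of slab $i$, of the probability of the role times the weight $W$ of its level. The sum $w'_i$ has the same coefficients and the weights $W'$.

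Call a role \emph{aligned} if its level has offset $-\kappa s(t_i)h+O(\sqrt h)$. The following roles are aligned by Step 4:
\begin{itemize}
\item the decoy;
\item the filler, which occurs only for $i=0$;
\item the carriers, if $\eta=0$ or $|i|\le h^{-1/2}$, because then $|i-s(t_i)|$ is $0$ or at most $h^{-1/2}$, respectively.
\end{itemize}
We show that each other role contributes an $O(\sqrt h)$ fraction of $w_i$. Every estimate holds equally for $w'_i$.

\emph{Payload.} As $t_i\le3n$ and the weights are nonincreasing, $hd_iW_{3n}\le h\,d_iW_{t_i}$.

\emph{Carriers with $\eta>0$ and $h^{-1/2}<|i|\le n$.} Every level $t$ with $s(t)=i$ satisfies $t-t_i\ge|i|-j_i\ge\eta|i|/\kappa$. The definitions of $c_t$ and $d_i$, together with \eqref{eq:W}, give
\[
\frac{c_tW_t}{d_iW_{t_i}}=\frac{1+i^2}{h}\,e^{-\eta(t-t_i)+O(1+|i|h)}.
\]
Since $1/h<i^2$ and $h\to0$, this is
\[
O\big(i^4e^{-\eta^2|i|/(2\kappa)}\big)=O(1/|i|)=O(\sqrt h).
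\]

\emph{Remainder with $0<|i|\le n$.} Take any carrier level $t$ of slab $i$. By \eqref{eq:s2} and \eqref{eq:W}, $c_tW_t=\Omega(\omega(1)e^{-\eta t}/(mh))$. So \eqref{eq:last} gives
\[
\frac{W_{4n+2}}{c_tW_t}=O\Big(\Big(\frac{e^{4n}}{mh}\Big)^{\eta}h\log\frac1h\Big)=O(\sqrt h).
\]

\emph{Remainder with $|i|>n$.} By \eqref{eq:dlarge} and \eqref{eq:W}, $d_iW_{t_i}\ge\omega(1)e^{-O(\Lambda^{4/5})}$. So \eqref{eq:last} gives $W_{4n+2}/(d_iW_{t_i})\le m^{-\kappa+o(1)}=O(\sqrt h)$.

A slab has at most six roles. The aligned ones therefore make up a $1-O(\sqrt h)$ fraction of both $w_i$ and $w'_i$, and
\[
\log(w_i/w'_i)=-\kappa s(t_i)h+O(\sqrt h).
\]
On slab $i$ we have $\kappa s(t_i)h=\sgn(\ell)\min(|\ell|,\kappa A)+O(h)$. This proves \eqref{eq:soft}.

Let $C_0\sqrt h$ bound the error in \eqref{eq:soft}, and set $\eps=(\eps_1-\kappa A)_++C_0\sqrt h$. Then $(\widetilde L-\eps)_+\le(\ell-\eps_1)_+$, so
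\[
\E_Q\,\psi(\widetilde L-\eps)\le\omega(1)\,\E_P\,\psi(\ell-\eps_1)\le\delta.
\]
In the same way $\E_{Q'}\psi(-\widetilde L-\eps)\le\delta$. Hence $\eps_A(\delta)\le\eps$, and \eqref{eq:e2} gives \eqref{eq:seen}.

\hd{Step 6: The true leakage.}
Let $\delta\le\exp(-\Lambda^{9/10})$, and put
\[
y=\mu\sqrt{2\big(\log(m/\delta)-\Lambda^{9/10}\big)}\ \ge\ \mu\sqrt{2\Lambda}\ \ge\ A.
\]
As $y\to\infty$, $P(\ell\ge y)=\Theta(y^{-1}e^{y/2}e^{-y^2/(2\mu^2)})$. So for large $m$,
\[
P(\ell\ge y)\ge e^{-y^2/(2\mu^2)}=\frac{\delta}{m}\,e^{\Lambda^{9/10}}.
\]
Let $S=\{\text{level}=3n,\ \ell\ge y\}$. A run with $\ell\ge y$ lies in a slab $i\ge n$ and is a payload with probability $hd_i$. By \eqref{eq:dlarge} and \eqref{eq:W},
\[
Q(S)\ge m\,e^{-O(\Lambda^{4/5})}P(\ell\ge y)\ge2\delta.
\]
Since $s(3n)=-n$, we also have
\[
\frac{Q(S)}{Q'(S)}=\frac{W_{3n}}{W'_{3n}}\cdot\frac{P(S)}{P'(S)}\ge e^{\kappa A+y-O(h)}.
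\]
Consequently
\[
\eH(\delta)\ge\log\frac{Q(S)-\delta}{Q'(S)}\ge y+\kappa A-O(1).
\]
By \eqref{eq:e1} and $\sqrt{a+b}\le\sqrt a+b/(2\sqrt a)$, we have $\eps_1\le y+O(\Lambda^{2/5})$, uniformly in $\delta$. Thus $\eH\ge\eps_1+(1-o(1))\kappa A$, and \eqref{eq:e2} gives \eqref{eq:true}.

Comparing this with Theorem~\ref{thm:source} shows $\eps_2\ge(1-o(1))\kappa A$. With \eqref{eq:e2}, we get $\eps_2\sim\kappa\mu\sqrt{2\Lambda}$. \qed

\subsection{Proof of Theorem~\ref{thm:sandwich}}\label{app:sandwich}
\hd{First inequality.}
We use the standard truncation from approximate to pure DP, but charge only the winner for it. Discard each run independently, with probability $\psi(\ell-\eps)$ on $X$ and $\psi(-\ell-\eps)$ on $X'$. The surviving sub-probability measures are $P_0=\min(P,e^\eps P')$ and $P'_0=\min(P',e^\eps P)$. They are within a factor $e^\eps$ of each other.

The best surviving run has the sub-probability law
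\[
Q_0(dy)=\omega\big(1-P_0(g>g(y))\big)\,P_0(dy),
\]
and similarly on $X'$. By \eqref{eq:tnb}, $Q_0\le e^{(1+\kappa)\eps}Q'_0$. The best survivor is the winner unless the winner is discarded, which has probability at most $\widehat\delta(\eps)$ on either dataset. So for every event $S$,
\begin{align*}
Q(S)&\le Q_0(S)+\widehat\delta(\eps)\\
&\le e^{(2+\eta)\eps}\big(Q'(S)+\widehat\delta(\eps)\big)+\widehat\delta(\eps).
\end{align*}
The other direction is symmetric.

\hd{Second inequality.}
Let $q=\phi(F(g))$ and $q'=\phi(F'(g))$. These are the distribution functions of the winner's score on the two datasets, evaluated at $g$. Hence $q$ is uniform on $[0,1]$ under $Q$, and $q'\le e^\eps q+\delta$. Put $b=\nu^\eta/(1-\nu^\eta)$ and $\lambda=1+1/\eta$. By \eqref{eq:tnb} and \eqref{eq:pgf},
\[
\frac{\omega(F'(g))}{\omega(F(g))}=\Big(\frac{q'+b}{q+b}\Big)^{\lambda}\le\Big(e^\eps\Big(1+\frac\delta q\Big)\Big)^{\lambda}.
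\]
So \eqref{eq:loss} gives
\[
\ell-(1+\lambda)\eps\le(L-\eps)+\lambda\log(1+\delta/q).
\]
The function $\psi$ is nondecreasing and subadditive, and $\psi(\lambda z)\le\lambda\psi(z)$ because $\lambda\ge1$. Therefore
\[
\E_Q\,\psi\big(\ell-(1+\lambda)\eps\big)\le\delta+\lambda\int_0^1\frac{\delta}{q+\delta}\,dq.
\]
The integral equals $\delta\log(1+1/\delta)$. Exchanging the datasets completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:rigid}}\label{app:rigid}
By \eqref{eq:winner},
\[
\Delta=\int\omega(F)\,dF'+\int\omega(F')\,dF-2.
\]
The function $\omega$ is continuously differentiable and convex on $[0,1]$. It is strictly convex if $\Pr[K\ge3]>0$. Let
\[
B(u,v)=\omega(u)-\omega(v)-(u-v)\dot\omega(v)\ge0.
\]
We have $\int\omega(F')\,dF'=1$, and $F-F'$ is continuous and vanishes at $\pm\infty$. Integration by parts gives
\[
\int(F-F')\dot\omega(F')\,dF'=1-\int\omega(F')\,dF.
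\]
Hence
\begin{equation}\label{eq:bregman}
\Delta=\int B(F,F')\,dF'\ge0.
\end{equation}

Suppose $u=F(t_0)>v=F'(t_0)$. For $t\ge t_0$ with $F'(t)\le u$, we have $F(t)\ge u\ge F'(t)$. As $B(\cdot,y)$ is nondecreasing on $[y,1]$, \eqref{eq:bregman} yields
\begin{equation}\label{eq:trap}
\begin{aligned}
\Delta&\ge\int_v^uB(u,y)\,dy\\
&=(u-v)\big(\omega(u)+\omega(v)\big)-2\big(\phi(u)-\phi(v)\big).
\end{aligned}
\end{equation}
Since $\Delta$ is symmetric in the datasets, the same holds when $u=F'(t_0)>v=F(t_0)$.

\hd{Part 1.}
By strict convexity, the integral in \eqref{eq:trap} is positive. So $\Delta=0$ forces $F=F'$, and the converse follows from \eqref{eq:bregman}. If $F=F'$, then $L=\ell=\widetilde L$, so $\eH=\eps_A$. If the winner's $\ell$ has its single-run laws, then $\Delta=\E_Pe^{-\ell}+\E_{P'}e^\ell-2=0$ and $\eps_A=\eps_B$.

\hd{Part 2.}
For the logarithmic law,
\[
\omega(y)=\frac{m}{(1+m(1-y))\log(1/\nu)}.
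\]
With $x=\log(\omega(u)/\omega(v))\ge0$, the last line of \eqref{eq:trap} equals
\[
\frac{2(\sinh x-x)}{\log(1/\nu)}\ge\frac{x^3}{3\log(1/\nu)}.
\]
Taking the supremum over $t_0$ gives $r^3\le3\Delta\log(1/\nu)$. \qed

\end{document}
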